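# Kreiss Bounds for Coupled Gradient Descent from Two Triangle Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

When one block of parameters drives another, linearized gradient descent has a Jacobian $J=\begin{bmatrix}A&0\\C&D\end{bmatrix}$ whose powers can grow before they decay. The main theorem of Ariq (2026) bounds the Kreiss constant $K(J)$ for symmetric $A,D$ with spectral radii at most $\gamma<1$. Its proof inverts $zI-J$ blockwise, maximizes a rational function in two coupling regimes, and treats $C=0$ separately. We obtain all of its bounds from the single stronger estimate $K(J)\le 1+\|C\|/(4(1-\gamma))$ and the line that precedes it. The proof consists of two triangle inequalities and $(a+b)^2\ge4ab$, with no inverse formula, auxiliary lemma, optimization or case distinction. A second short argument, independent of the first, finds the exact worst case: in both coupling regimes it is Ariq's bound minus one.

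**Keywords:** Kreiss constant, block-triangular matrices, coupled gradient descent, pseudospectra, transient amplification

## 1. Introduction

Bilevel and two-time-scale methods update two groups of variables together. If the first group evolves without feedback from the second, the error near a fixed point follows

$$
\begin{bmatrix}x_{t+1}\\y_{t+1}\end{bmatrix}=J\begin{bmatrix}x_t\\y_t\end{bmatrix},\qquad J=\begin{bmatrix}A&0\\C&D\end{bmatrix}.\tag{1}
$$

The coupling $C$ has no effect on the eigenvalues of $J$, but it can make the error large for many steps. Ariq (2026, Theorem 4) quantifies this through the Kreiss constant, with separate bounds for weak, strong and zero coupling. This paper gives a simpler proof of that theorem.

**Why this matters.** The theorem identifies $\|C\|/(1-\gamma)$, the ratio of coupling to spectral gap, as the dimension-free parameter that governs the Kreiss constant. Our proof shows that this comes from the one-way flow of information alone. Symmetry is needed only to turn spectral radii into norms.

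**Contributions.** (1) A proof in a few lines of one bound valid for all couplings (Theorem 4), which gives Ariq's theorem in full (Corollary 5). (2) As a supplement, the best possible constant and a matrix that attains it (Theorem 7).

**Technical overview.** We compare a vector $v=(x,y)$ with its residual $w=(zI-J)v$. Put $s=|z|-\gamma$. The triangle inequality gives $s\|v\|\le\|w\|+\|C\|\|x\|$. The first block receives no coupling, so the same inequality there gives $s\|x\|\le\|w\|$. Substituting the second into the first bounds $(|z|-1)\|v\|/\|w\|$ by two terms, one at most $1$ and the other at most $\|C\|/(4(1-\gamma))$.

## 2. Preliminaries

Vectors are complex and carry the Euclidean norm. Matrices carry the induced norm, and $\rho$ denotes the spectral radius.

**Definition 1 (ε-Pseudospectrum)** $\Lambda_\varepsilon(M)$ is the set of $z\in\mathbb C$ such that $\|(zI-M)v\|<\varepsilon$ for some unit vector $v$.

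**Definition 2 (Kreiss Constant)** For $\rho(M)<1$, set $K(M)=\sup_{|z|>1}(|z|-1)\|(zI-M)^{-1}\|$.

For an $n\times n$ matrix, $\sup_{t\ge0}\|M^t\|$ lies between $K(M)$ and $e\,n\,K(M)$ (Kreiss, 1962; Spijker, 1991). This explains the interest in $K$, but our proofs do not use it.

**Related work.** The closest work is Ariq (2026, Appendix A). It combines the block resolvent formula, a resolvent estimate for normal matrices and a block-norm lemma, and then maximizes by calculus. Ariq and Wiest (2026) determine the worst case of $\|J^t\|$ by comparison with a $2\times2$ matrix, and observe that norm bounds can replace symmetry. They also note that for this matrix the ratio of $K(J)$ to $\sup_t\|J^t\|$ tends to $e/4$. The inequality $K(J)\le\sup_t\|J^t\|$ therefore cannot supply the coefficient $1/4$ needed here.

Estimating resolvents through residuals is standard (Trefethen and Embree, 2005). Grammont and Largillier (2002) enclose $\Lambda_\varepsilon(J)$ in the pseudospectra of the diagonal blocks at level $\sqrt{\varepsilon(\varepsilon+\|C\|)}$; see also Karow and Kressner (2014). Inequality (7), used only for Theorem 7, is a special case of their enclosure, and we prove it directly.

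## 3. Problem Setup

Simultaneous gradient steps of sizes $\alpha,\beta$ on objectives $F(x)$ and $G(x,y)$ linearize at a stationary point to (1), with

$$A=I-\alpha\nabla^2_{xx}F,\qquad C=-\beta\nabla^2_{yx}G,\qquad D=I-\beta\nabla^2_{yy}G.$$

We allow arbitrary real or complex blocks, subject to one condition.

**Assumption 3** *$A$ and $D$ are square, and $\|A\|,\|D\|\le\gamma<1$.*

The norm of a real symmetric matrix equals its spectral radius, so this covers the setting of Ariq (2026). Throughout,

$$c=\|C\|,\qquad \delta=1-\gamma.$$

## 4. Core Theory: One Bound for All Couplings

**Theorem 4 (Uniform Kreiss-constant bound)** *Under Assumption 3,*

$$
K(J)\;\le\;\sup_{r>1}\left[\frac{r-1}{r-\gamma}+\frac{(r-1)c}{(r-\gamma)^2}\right]\;\le\;1+\frac{c}{4\delta}.\tag{2}
$$

The proof is in Appendix A. The earlier bounds follow by comparing right-hand sides (Appendix B).

**Corollary 5 (Ariq, 2026, Theorem 4)** *Let $J$ in (1) be real, with $A,D$ symmetric and $\rho(A),\rho(D)\le\gamma<1$. Then*

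$$
K(J)\le\sup_{r>1}\left[\frac{2(r-1)}{r-\gamma}+\frac{(r-1)c}{(r-\gamma)^2}\right],\tag{3}
$$

*and the following hold.*

*(a) Weak coupling: if $c\le2\delta$, then $K(J)\le2$.*

*(b) Strong coupling: if $c>2\delta$, then $K(J)\le2+(c-2\delta)^2/(4\delta c)$.*

*(c) No coupling: if $C=0$, then $K(J)\le1$.*

*Moreover, write the bracket in (3) as $f(s)$, where $s=r-\gamma>\delta$. In case (a), $f'>0$ and $f$ increases to $2$. In case (b), $f'$ vanishes only at $s^\star=2\delta c/(c-2\delta)$ and changes sign there, and $f(s^\star)$ is the stated bound.*

**Remark 6** The first inequality in (2) can also be read from equation (7) of Ariq (2026). That paper relaxes it to (3) by doubling the first term. Bounding each term separately then gives only $2+c/(4\delta)$, which is too large for (a)–(c). This is why the original argument needs an exact maximization in two regimes and a fresh start for $C=0$. None of these is needed for (2).

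## 5. Beyond the Original Bound: The Exact Constant

Keeping the two blocks of the residual separate gives the optimal result.

**Theorem 7 (Exact worst case)** *Under Assumption 3, with $h=\max\{1,\,c/(2\delta)\}$,*

$$
K(J)\;\le\;\frac12\Big(h+\frac1h\Big)=
\begin{cases}1,&c\le2\delta,\\[4pt] \dfrac{c}{4\delta}+\dfrac{\delta}{c},&c>2\delta.\end{cases}\tag{4}
$$

*For every $\gamma\in[0,1)$ and $c\ge0$, equality holds for $J=\begin{bmatrix}\gamma&0\\c&\gamma\end{bmatrix}$.*

The proof (Appendix C) adds one use of the Cauchy–Schwarz inequality to the tools above.

**Remark 8** The bounds in Corollary 5(a) and (b) exceed (4) by exactly $1$. The threshold $c=2\delta$ is thus the point beyond which the Kreiss constant can exceed $1$. The simpler bound $1+c/(4\delta)$ is always within $1/2$ of (4). For example, at $\gamma=0.9$ and $c=1$, Corollary 5 gives $3.6$, Theorem 4 gives $3.5$, and the true worst case is $2.6$.

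## 6. Discussion

The proof of Theorem 4 uses three properties of the norm:

$$\|(Ax,Dy)\|\le\gamma\|(x,y)\|,\qquad \|(0,Cx)\|\le c\|x\|,\qquad \|x\|\le\|(x,y)\|.$$

It therefore works unchanged in every $\ell^p$ norm, $1\le p\le\infty$, when $\gamma$, $c$ and $K$ refer to the induced matrix norms.

**Limitations.** (i) *Diagonal blocks.* Without symmetry, the norm bounds in Assumption 3 cannot be replaced by bounds on spectral radii, since a nilpotent $A$ can have an arbitrarily large Kreiss constant. (ii) *Worst case.* Theorem 7 is exact over the class with given $\gamma$ and $c$, and an individual matrix may have a smaller constant. (iii) *Scope.* The perturbative, stochastic and time-varying statements of Ariq (2026) are neither used nor reproved here.

## Appendix A. Proof of Theorem 4: Uniform Kreiss-Constant Bound

Let $|z|=r>1$ and $s=r-\gamma$. For any $v=(x,y)$, put $w=(zI-J)v$, so that

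$$zv=(Ax,Dy)+(0,Cx)+w.$$

The triangle inequality, applied to this identity and to its first block, gives

$$
s\|v\|\le c\|x\|+\|w\|,\qquad s\|x\|\le\|w\|.\tag{5}
$$

Hence $\|v\|\le(1/s+c/s^2)\|w\|$. So $zI-J$ is invertible, and

$$
(r-1)\|(zI-J)^{-1}\|\;\le\;\frac{r-1}{s}+\frac{(r-1)c}{s^2}\;\le\;1+\frac{c}{4\delta},
$$

because $s=(r-1)+\delta$ satisfies $s\ge r-1$ and $s^2\ge4(r-1)\delta$. □

## Appendix B. Proof of Corollary 5: The Original Statement

Symmetry gives Assumption 3. The first inequality in (2) implies (3). The bound $1+c/(4\delta)$ is at most $3/2$ in case (a) and equals $1$ in case (c). In case (b),

$$
1+\frac{c}{4\delta}\;<\;1+\frac{c}{4\delta}+\frac{\delta}{c}\;=\;2+\frac{(c-2\delta)^2}{4\delta c}.
$$

This proves every bound on $K(J)$.

The closing assertions about $f$ play no part in those bounds. We check them because they appear in the original statement. Expanding,

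$$f(s)=2+\frac{c-2\delta}{s}-\frac{\delta c}{s^2},\qquad s^3f'(s)=2\delta c+(2\delta-c)s.$$

Thus $f(s)\to2$ as $s\to\infty$. If $c\le2\delta$, the two terms of $s^3f'(s)$ are nonnegative and not both zero. If $c>2\delta$, their sum is a decreasing affine function with root $s^\star>2\delta$, and substitution gives $f(s^\star)=2+(c-2\delta)^2/(4\delta c)$. □

## Appendix C. Proof of Theorem 7: Exact Worst Case

**Upper bound.** Let $|z|>1$ and $s=|z|-\gamma$. Take a unit vector $v=(x,y)$, and put $a=\|x\|$ and $b=\|y\|$. Let $\varepsilon$ be the norm of $(zI-J)v$, and let $\varepsilon_1,\varepsilon_2$ be the norms of its two blocks. The triangle inequality in each block gives

$$
sa\le\varepsilon_1,\qquad sb\le\varepsilon_2+ca.\tag{6}
$$

Multiply the second inequality by $sb$, use (6) again, and apply Cauchy–Schwarz:

$$
(sb)^2\le(sb)\,\varepsilon_2+cb\,(sa)\le\varepsilon_2^2+c\,(a\varepsilon_2+b\varepsilon_1)\le\varepsilon_2^2+c\varepsilon.
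$$

Adding $(sa)^2\le\varepsilon_1^2$ yields

$$
s^2\le\varepsilon(\varepsilon+c).\tag{7}
$$

By the arithmetic–geometric mean inequality and $c/h\le2\delta$,

$$
s\le\frac12\Big(h\varepsilon+\frac{\varepsilon+c}{h}\Big)\le\frac12\Big(h+\frac1h\Big)\varepsilon+\delta.
$$

Since $s-\delta=|z|-1$, we have $|z|-1\le\frac12(h+1/h)\|(zI-J)v\|$ for every unit vector $v$. This is (4).

**Equality.** Let $J=\begin{bmatrix}\gamma&0\\c&\gamma\end{bmatrix}$. Letting $z\to\infty$ in Definition 2 shows $K(J)\ge1$, which settles $h=1$. If $h>1$, set $\varepsilon=c/(h^2-1)$ and $z=\gamma+h\varepsilon$. Then $\delta=c/(2h)=(h^2-1)\varepsilon/(2h)$, so

$$
z-1=h\varepsilon-\delta=\frac12\Big(h+\frac1h\Big)\varepsilon>0,\qquad
(zI-J)\begin{bmatrix}1\\h\end{bmatrix}=\varepsilon\begin{bmatrix}h\\1\end{bmatrix}.
$$

The vectors $(1,h)$ and $(h,1)$ have the same length, so $\|(zI-J)^{-1}\|\ge1/\varepsilon$. Therefore $K(J)\ge\frac12(h+1/h)$. □
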